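# Extreme Classification via Adversarial Training of an Imperfect Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative sampling makes it affordable to train a classifier over a very large number $C$ of classes, provided that the negative samples carry enough gradient signal. Bamler & Mandt (2020) proved that, for an arbitrarily flexible classifier at its optimum, the best noise distribution is the data distribution. But that distribution is unknown, and a sampler that runs in $O(\log C)$ time usually cannot represent it. We extend the theory to restricted families of samplers. Suppose that some unknown member of the family underestimates label probabilities by at most a factor $\kappa$. We make three contributions: (i) a training rule that updates the sampler only when its negative samples were too easy; (ii) a finite-sample proof that, with $O(\kappa\log(T/d))$ negatives per example, this rule matches the error rate $d/T$ of full softmax regression and retains a constant share of its signal-to-noise ratio in every direction, up to an additive $O(d/T)$; (iii) lower bounds showing that this number of negatives is optimal for $\kappa\ge8$, while samplers fitted by likelihood alone need order $\kappa T/d$. Here $T$ is the number of training steps and $d$ is the log-cardinality of the model classes. A version based on stochastic gradient descent and a decision tree has a cost per step logarithmic in $C$.

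## 1 Introduction

Recommendation, retrieval and tagging systems choose among hundreds of thousands of labels. A gradient step of softmax regression touches all $C$ of them. Negative sampling instead compares the correct label with a few labels drawn from a noise distribution, and its success depends on how this distribution is chosen.

The main theorem of Bamler & Mandt (2020, Theorem 2) states that the signal-to-noise ratio (SNR) of the gradient is maximal when the noise distribution equals the data distribution. The authors therefore fit a fast auxiliary model, a decision tree, by maximum likelihood, and then freeze it. Their theorem assumes a nonparametric classifier, describes only the neighborhood of the optimum, and optimizes over all noise distributions. It does not say which tree to use when no tree equals the data distribution, how to find that tree, or how accurate the resulting classifier is.

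In this paper, we address these three questions. A sampler need not be accurate to be useful: it suffices that it rarely gives a correct label far too little probability. Likelihood values alone cannot reveal where this happens, but the classifier under training can. We turn this observation into an algorithm, and we prove that the feedback saves an exponential factor in the number of negative samples.

Our contributions are organized as follows:

1. We propose to train the auxiliary model only on examples for which the classifier easily rejects the negative samples (Section 2).
2. We give two implementations (Section 3). One uses stochastic gradient descent (SGD) on a linear classifier and a tree. The other applies to arbitrary finite model classes.
3. We bound the SNR and the prediction error after finitely many steps, allowing both models to be misspecified, and we prove matching lower bounds on the number of negative samples (Section 4).
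4. We compare the resulting guarantees with those for an oracle sampler and for likelihood training (Section 5).

Sections 6 and 7 cover earlier work and conclusions.

## 2 Negative Sampling with a Restricted Auxiliary Model

### 2.1 Setting

**Notation.** Examples $(x,y)$ are drawn independently from a distribution $p$, with $y\in\mathcal Y$ and $|\mathcal Y|=C$. A classifier $\xi$ assigns real scores $\xi_y(x)$ and defines $p_\xi(y|x)\propto e^{\xi_y(x)}$. We are given a class $\mathcal F$ of classifiers and a family $\mathcal Q$ of strictly positive noise distributions $q(y|x)$. We say that $q$ *$\kappa$-covers* $p$ if $p(y|x)\le\kappa\,q(y|x)$ almost surely. This forces $\kappa\ge1$, and $\kappa=1$ means $q=p$. The error of a predictor $\hat p$ is its squared Hellinger distance from the truth,

$$\mathcal R(\hat p)=\mathbb E_x\Big[1-\sum_y\sqrt{p(y|x)\,\hat p(y|x)}\Big].$$

**The Known Optimum.** For the binary logistic loss, one negative sample and $N$ inputs, Bamler & Mandt (2020) compute a scalar SNR $\bar\eta$ in the nonparametric limit,

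$$\frac1{\bar\eta}=N\sum_x\Big[C-2\sum_y\frac{p(y|x)\,q(y|x)}{p(y|x)+q(y|x)}\Big],$$

and show that $\bar\eta$ is maximal at $q=p$. The bracket always lies in $[C-1,C]$, so $\bar\eta$ separates any two samplers by at most a factor $C/(C-1)$. To compare imperfect samplers, we will instead control the SNR in each direction separately, together with the error $\mathcal R$.

**Loss Function.** Outside the nonparametric limit, the binary loss can be inconsistent (Ma & Collins, 2018). We use the ranking loss, which those authors prove consistent. Given $(x,y_0)\sim p$, draw $y_1,\dots,y_m$ independently from $q(\cdot|x)$ and set

$$h_i=\frac{w_i}{w_0+\dots+w_m},\qquad w_i=\frac{e^{\xi_{y_i}(x)}}{q(y_i|x)}.\tag{1}$$

The loss is $-\log h_0$. Thus $h_0$ is the probability that the classifier assigns to the positive sample among the $m+1$ candidates.

### 2.2 Training the Sampler Where It Fails

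**Overview.** We maintain a classifier $\xi_t$ and a sampler $q_t$. Each step $t=1,\dots,T$ has three parts:

1. Draw an example $(x_t,y_t)$ and $m$ negative samples from $q_t(\cdot|x_t)$. Compute $h_0$ under $\xi_t$, and set $\omega_t=\mathbf 1\{h_0>1/2\}$.
2. Update the classifier on the loss $-\log h_0$.
3. If $\omega_t=1$, update the sampler on the loss $-\log q(y_t|x_t)$. Otherwise, leave it unchanged.

The procedure does not need to know $\kappa$.

**Why Likelihood Is the Wrong Target.** Let $\mathcal Q$ consist of the distributions that ignore $x$. Suppose that a rare input, of probability $\mu$, has its label uniform on two classes, and that all other inputs have labels uniform on the remaining classes. Maximum likelihood gives the two classes total mass $\mu$. The rare input therefore receives a useful negative sample with probability at most $m\mu$. Giving the two classes mass $1/2$ has worse likelihood but 2-covers $p$. Part 3 above concentrates the sampler's training on such neglected examples.

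**Predictions.** Let $\tau$ be uniform on $\{1,\dots,T\}$. We return the sampler $q_\tau$ and the clipped softmax

$$\hat p(y|x)=\min\big\{c(x)\,e^{\xi_{\tau,y}(x)},\;B\,q_\tau(y|x)\big\},\qquad B=12m.\tag{2}$$

Here $c(x)$ normalizes $\hat p$; it exists by continuity since $B>1$. Clipping limits the influence of labels that are too rarely sampled for their scores to be reliable.

## 3 Fitting the Classifier and the Auxiliary Model

**Gradient Variant.** This variant uses the architecture of Bamler & Mandt (2020). The classifier is linear, $\xi(x)=\Theta x$, with $x\in\mathbb R^K$ and $\|x\|\le1$. The comparison class is $\mathcal F=\{\|\Theta\|_F\le b\}$. We run SGD from $\Theta_1=0$ with step size $b/\sqrt{2T}$.

The sampler is a fixed binary tree of depth $L=\lceil\log_2C\rceil$ with one leaf per label. Node $\nu$ branches right with probability $1/(1+e^{-V_\nu^\top z(x)})$, where $z(x)\in\mathbb R^k$ and $\|z(x)\|\le1$. The family $\mathcal Q$ consists of all choices of $V$. We run SGD with step size $2/L$ from any initial value $V_1$. A full training step costs $O(m(K+k\log C))$.

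**Bayesian Variant.** Let $\mathcal F$ and $\mathcal Q$ be arbitrary finite sets. Write $h_{s,0}(\xi)$ for the value of $h_0$ under $\xi$ on the samples of step $s$, and define

$$\pi_t(\xi)\propto\prod_{s<t}\sqrt{h_{s,0}(\xi)},\qquad\lambda_t(q)\propto\prod_{s<t}q(y_s|x_s)^{\omega_s}.$$

We draw $\xi_t\sim\pi_t$ and set $q_t=\sum_q\lambda_t(q)\,q$. This variant enumerates both classes, so its interest is statistical. It still evaluates each model on only $m+1$ labels per step.

## 4 Theoretical Aspects

Theorem 1 gives the guarantees for the proposed method. Theorem 2 shows that the method uses the optimal number of negative samples, and that feedback from the classifier is necessary.

**Symmetrization.** Fix $x$, $q$ and $\xi$, and drop $x$ from the notation. Let

$$\rho=p/q,\qquad\rho_i=\rho(y_i),\qquad S=\rho_0+\dots+\rho_m,\qquad h_i^*=\rho_i/S.$$

Thus $h^*$ is Eq. 1 for a perfect classifier. We write $\mathbb E$ and $\mathbb P$ for the training distribution of $(y_0,\dots,y_m)$, and $\mathbb E_q$ and $\mathbb P_q$ when all $m+1$ labels are drawn from $q$. The former has density $\rho_0$ with respect to the latter. If permuting the labels permutes the functions $G_0,\dots,G_m$ accordingly, then

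$$\mathbb E[G_0]=\frac1{m+1}\,\mathbb E_q\Big[\sum_i\rho_iG_i\Big]=\mathbb E\Big[\sum_ih_i^*G_i\Big],\tag{3}$$

where terms with $\rho_i=0$ vanish. This identity also underlies the analysis of Ma & Collins (2018). We measure the classifier's error on the sampled problem by

$$\delta=1-\Big(\sum_i\sqrt{h_i^*h_i}\Big)^2,\qquad D=\mathbb E[\delta]=\frac{\mathbb E_q[S\delta]}{m+1}.\tag{4}$$

By Cauchy–Schwarz, the total variation distance between $h$ and $h^*$ is at most $\sqrt\delta$. In particular, $|h_i-h_i^*|\le\sqrt\delta$ for all $i$.

**Signal-to-Noise Ratio.** Consider any smooth model that represents $p$ at a parameter $\theta^*$. For a direction $v$, let $f(x,y)=v^\top\nabla_\theta\xi_y(x;\theta^*)$ and $f_i=f(x,y_i)$. The stochastic gradient along $v$ is $\sum_ih_i^*f_i-f_0$. By Eq. 3, it has mean zero, and the second derivatives of the scores cancel from the expected Hessian. Both the variance of this gradient and the curvature of the expected loss along $v$ then equal

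$$\eta_q(f)=\mathbb E_x\mathbb E\Big[\sum_{i<j}h_i^*h_j^*(f_i-f_j)^2\Big].$$

The SNR along $v$, defined as squared curvature over variance, is therefore also $\eta_q(f)$. For the full softmax loss, the same ratio is $\eta_{\rm full}(f)=\mathbb E_x\mathrm{Var}_{p(\cdot|x)}(f)$.

The bracket above is the variance of $f$ under $h^*$, so it is at most $\sum_ih_i^*(f_i-\mathbb E_pf)^2$. By Eq. 3, $\eta_q(f)\le\eta_{\rm full}(f)$ for every noise distribution. In the other direction, Eq. 3 and Jensen's inequality over $y_2,\dots,y_m$ give

$$\eta_q(f)=\frac m2\,\mathbb E_x\mathbb E_q\frac{\rho_0\rho_1(f_0-f_1)^2}{S}\;\ge\;\frac m2\,\mathbb E_x\mathbb E_{y_0,y_1\sim p}\frac{(f_0-f_1)^2}{\rho_0+\rho_1+m-1}.\tag{5}$$

A sampler that $\kappa$-covers $p$ thus retains a share of at least $m/(2\kappa+m-1)$ in every direction. This guarantee is strongest for $q=p$, in agreement with Bamler & Mandt (2020). The following theorem competes with the best sampler in $\mathcal Q$ without knowing it.

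**Theorem 1.** *Run either variant for $T$ steps with $m$ negative samples. For any distribution $p$, any $\xi^\circ\in\mathcal F$, any $q^\circ\in\mathcal Q$ and any $\kappa\ge1$, let*

$$\varepsilon=\mathbb E_x\mathrm{KL}(p\,\|\,p_{\xi^\circ})+\mathbb E_{(x,y)\sim p}\Big[\log\frac{p(y|x)}{\kappa\,q^\circ(y|x)}\Big]_++e^{-m/(225\kappa)}+\frac{R_{\rm cl}+R_{\rm aux}}T.$$

*In the Bayesian variant, $R_{\rm cl}=2\log|\mathcal F|$ and $R_{\rm aux}=\log|\mathcal Q|$. In the gradient variant, $R_{\rm cl}=b\sqrt{2T}$ and $R_{\rm aux}=L\|V^\circ-V_1\|_F^2/4$, where $V^\circ$ parameterizes $q^\circ$. Then*

$$\mathbb E\sup_{f}\big[\eta_{\rm full}(f)-13\,\eta_{q_\tau}(f)\big]\le70\,\varepsilon\qquad\text{and}\qquad\mathbb E\,\mathcal R(\hat p)\le236\,\varepsilon,$$

*where the supremum runs over all functions $f(x,y)$ with values in $[0,1]$.*

After shifting and rescaling, the supremum covers every bounded direction of every model, parametric or not. The second term of $\varepsilon$ vanishes whenever $q^\circ$ $\kappa$-covers $p$, even if $q^\circ$ is a poor predictor.

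The proof rests on the following lemma. It shows that if the sampler badly neglects a noticeable part of the data, then on the examples selected for its update it loses log-likelihood relative to any $\kappa$-covering sampler.

**Lemma 1.** *Fix $x,q,\xi$ and suppose that $m\ge12\kappa$. Let $\omega=\mathbf 1\{h_0>1/2\}$ and $A=\mathbb E[\omega\,(\log(\rho_0/\kappa)-1)]$. Then*

$$p(\rho>6m)\le4A+70D+2e^{-m/(225\kappa)}.$$

*Proof.* Let $\alpha=\mathbb P(h_0^*\ge3/4)$ and $\zeta=\mathbb P(\rho_1+\dots+\rho_m\le32\kappa)$. If $h_0^*\ge3/4$ and $\omega=0$, then $\delta\ge1/16$. Hence

$$\alpha\le\mathbb E[\omega]+16D.\tag{6}$$

We first bound $\mathbb E[\omega]$. Every $u>0$ satisfies $1\le(\log u-1)+(3/u)\mathbf 1\{u\le8\}$, because $\log8>2$ and $u(2-\log u)\le e$. Apply this with $u=\rho_0/\kappa$. The factor $1/\rho_0$ cancels the density $\rho_0$, so

$$\begin{aligned}\mathbb E[\omega]&\le A+3\kappa\,\mathbb P_q(h_0>\tfrac12,\ \rho_0\le8\kappa)\\&=A+\frac{3\kappa}{m+1}\,\mathbb P_q(\exists i:\ h_i>\tfrac12,\ \rho_i\le8\kappa).\end{aligned}$$

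The equality holds by symmetry, since at most one $h_i$ exceeds $1/2$.

On the last event, there are two possibilities. The first is $S\le32\kappa$, which has probability at most $\zeta$. Otherwise $h_i^*<1/4$, so $\delta\ge1/16$ and $S\delta\ge2\kappa$. By Eq. 4 and Markov's inequality, this has probability at most $(m+1)D/(2\kappa)$. Using $m\ge12\kappa$, we obtain

$$\mathbb E[\omega]\le A+\tfrac14\zeta+\tfrac32D.\tag{7}$$

We next bound $\zeta$. If $p(\rho\ge96\kappa)\ge1/2$, then independence of $y_0$ and the negative samples gives $\alpha\ge\zeta/2$. Otherwise, $X=\min\{\rho/(96\kappa),1\}$ satisfies $\mathbb E_qX\ge1/(192\kappa)$. Since $e^{-2X}\le1-(1-e^{-2})X$,

$$\zeta\le\mathbb P_q\Big(\sum_{i=1}^mX_i\le\frac13\Big)\le e^{2/3}\exp\Big(-\frac{(1-e^{-2})\,m}{192\,\kappa}\Big)\le2e^{-m/(225\kappa)}.$$

In both cases, $\zeta\le2\alpha+2e^{-m/(225\kappa)}$. Inserting this into Eqs. 6 and 7 and solving for $\alpha$ yields

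$$\alpha\le2A+35D+e^{-m/(225\kappa)}.$$

Finally, $\rho_1+\dots+\rho_m$ has mean $m$, so it is at most $2m$ with probability at least $1/2$. Together with $\rho_0>6m$, this implies $h_0^*\ge3/4$. Thus $p(\rho>6m)\le2\alpha$. ∎

*Proof of Theorem 1.* If $m<12\kappa$, then $\varepsilon>0.9$ and both claims are trivial. Otherwise, let $\bar A$, $\bar D$ and $\bar U$ denote $A$, $D$ and $p(\rho>6m)$ for the pair $(q_\tau,\xi_\tau)$, averaged over a fresh input, over $\tau$ and over the training run. Lemma 2 in Appendix A.1 shows that

$$\bar D\le\mathbb E_x\mathrm{KL}(p\|p_{\xi^\circ})+\frac{R_{\rm cl}}T,\qquad\bar A\le\mathbb E\Big[\log\frac p{\kappa q^\circ}\Big]_++\frac{R_{\rm aux}}T.\tag{8}$$

Lemma 1 therefore gives $\bar U\le70\varepsilon$.

The denominator in Eq. 5 is at most $13m$ when $\rho_0,\rho_1\le6m$. The remaining pairs contribute at most $p(\rho>6m)$ to $\mathrm{Var}_p(f)=\frac12\mathbb E_{y_0,y_1\sim p}(f_0-f_1)^2$. Hence, for all $f$ with values in $[0,1]$,

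$$\eta_{\rm full}(f)\le13\,\eta_q(f)+\mathbb E_x\,p(\rho>6m),$$

which proves the first claim. Lemma 3 in Appendix A.1, with $B=12m$, gives $\mathbb E\mathcal R(\hat p)\le96\bar D+2\bar U\le236\varepsilon$. ∎

**Optimality.** A *$(d,\kappa)$-problem* is a triple $(\mathcal F,\mathcal Q,p)$ such that $\log|\mathcal F|\le d$, $\log|\mathcal Q|\le d$, some $\xi^\circ\in\mathcal F$ represents $p(y|x)$, and some $q^\circ\in\mathcal Q$ $\kappa$-covers $p$. The number of classes is unrestricted.

A *sampling method* knows $\mathcal F,\mathcal Q,\kappa$ and has unlimited computing power. Before each of the $T$ examples, it chooses a mixture of members of $\mathcal Q$, from which $m$ negative samples are drawn independently. It observes the $m+1$ labels and the values of all $\xi\in\mathcal F$ and all $q\in\mathcal Q$ at these labels, and nothing else about the input. At the end, it may output any conditional distribution.

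We call the method *likelihood-only* if its mixtures depend only on the vectors $(q(y|x))_{q\in\mathcal Q}$ of earlier positive samples and of an independent pre-training sample of any size. This includes fitting the sampler to such a sample by maximum likelihood and freezing it.

**Theorem 2.** *There are absolute constants $c_1,c_2,r_0>0$ with the following properties. Let $r=d/T\le r_0$.*

1. *If $m\ge225\,\kappa\log(1/r)$, the Bayesian variant has $\mathbb E\mathcal R\le944\,r$ on every $(d,\kappa)$-problem.*
2. *For every $m$, some likelihood-only method has $\mathbb E\mathcal R\le c_1\big(r+\sqrt{(\kappa-1)r/m}\big)$ on every $(d,\kappa)$-problem.*

*Suppose in addition that $\kappa\ge8$ and $d\ge\log(3mT)$.*

3. *If $m\le\frac1{100}\kappa\log(1/r)$, every sampling method has $\mathbb E\mathcal R\ge r^{3/4}$ on some $(d,\kappa)$-problem.*
4. *Every likelihood-only method has $\mathbb E\mathcal R\ge c_2\min\{1,\sqrt{\kappa r/m}\}$ on some $(d,\kappa)$-problem.*

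*Proof.* Part 1 is Theorem 1 with $\varepsilon\le4r$. Part 2 is proved in Appendix A.2, and parts 3 and 4 in Appendix A.3. ∎

## 5 Results

Our results are theoretical, and we report no experiments.

**Baselines.** Maximum likelihood with the full softmax has error $O(d/T)$ on a well-specified finite class (Zhang, 2006). Table 1 lists how many negative samples are needed to reach this rate. Its first row follows from Lemmas 2 and 3 with $B=\max\{4m,2\kappa\}$. The other rows follow from Theorem 2.

*Table 1: Negative samples per example for error $O(d/T)$, under the conditions of Theorem 2.*

| Noise distribution | Negative samples |
|---|---|
| Covering sampler revealed by an oracle | $O(\kappa)$ |
| Best likelihood-only training | $\Theta(\kappa\,T/d)$ |
| Proposed training (optimal among sampling methods) | $\Theta(\kappa\log(T/d))$ |

For $\kappa=1$, part 2 of Theorem 2 gives error $O(d/T)$ with a single negative sample. This is a finite-sample justification, for arbitrary finite classes, of the likelihood training suggested by Bamler & Mandt (2020). Part 4 shows that the justification fails once the family misses the data distribution by a constant factor.

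**Linear Classifier and Tree.** Suppose that $p$ is a linear softmax model with $\|\Theta\|_F\le b$, and that some tree $V^\circ$ $\kappa$-covers it. For $T\ge2$ and $m=\lceil225\kappa\log T\rceil$, Theorem 1 gives

$$\mathbb E\,\mathcal R(\hat p)\le236\Big(b\sqrt{\frac2T}+\frac{L\|V^\circ-V_1\|_F^2/4+1}T\Big)$$

at a cost of $O(\kappa\log T\,(K+k\log C))$ per step. The leading term has the order of the usual guarantee for SGD on the full softmax loss, whose steps cost $O(KC)$. Learning the tree adds only a term of order $1/T$.

## 6 Related Work

**Optimal Noise Distributions.** Our starting point is Bamler & Mandt (2020). For parametric noise-contrastive estimation, Chehab et al. (2022; 2023) show that the noise minimizing the asymptotic variance generally differs from the data distribution. Their formulas hold in limiting regimes and depend on the true parameter. Ma & Collins (2018) prove consistency of the ranking loss, and asymptotic efficiency as $m\to\infty$, for a fixed noise distribution. Ryu et al. (2025) give finite-sample rates for exponential families, also with given noise. In our setting, the noise must be learned within a family that need not contain the data distribution, and we determine what this costs.

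**Learned Samplers.** Bose et al. (2018) and Gao et al. (2020) train a sampler together with a contrastive model. Blanc & Rendle (2018) build fast samplers from the current classifier. Kim et al. (2026) prove that on-policy sampling improves coverage in preference learning with linear softmax policies, where samples come from the trained model itself.

Closest in spirit to our update rule are the boosting methods of Tolstikhin et al. (2017) and Zhong et al. (2019). They use a discriminator to reweight the data that a generator neglects, and the latter work aims at pointwise coverage. Updating only after failures goes back to mistake-driven learning (Littlestone, 1988). The new step here is Lemma 1, which controls both missed and spurious updates when failures are detected by an imperfect classifier from finitely many negative samples.

**Tools.** We use the standard analyses of online gradient descent (Zinkevich, 2003) and of tempered posteriors (Walker & Hjort, 2001; Zhang, 2006). The sampler in Appendix A.2 is Soft-Bayes (Orseau et al., 2017). The clipping in Eq. 2 resembles truncated importance sampling (Ionides, 2008). The lower bounds use Assouad's method of averaging over a hypercube.

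## 7 Conclusions

We extended the theory of optimal negative sampling to auxiliary models that cannot represent the data distribution. Training the sampler only on examples whose negative samples were too easy recovers the error rate of full softmax regression, and a constant share of its SNR up to a vanishing term. The rule needs $O(\kappa\log(T/d))$ negative samples per example, which is optimal, whereas likelihood training needs $\Theta(\kappa T/d)$.

Several limitations remain. The constants are not optimized. The rate $d/T$ is proved for the Bayesian variant, while the efficient variant has rate $T^{-1/2}$ and keeps the tree structure fixed. The lower bounds are worst-case statements, and they do not cover methods that adapt the number or distribution of negative samples to the current positive label.

## Appendix

### A.1 Details of the Proof of Theorem 1

**Lemma 2.** *Both variants satisfy Eq. 8. The bound on $\bar D$ holds for any rule that chooses $q_t$ from the past.*

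*Proof.* We use the following inequality of Zinkevich (2003). Gradient descent with step size $s$ on any sequence of convex functions $g_t$ satisfies, for every $\theta$,

$$\sum_t\big(g_t(\theta_t)-g_t(\theta)\big)\le\frac{\|\theta-\theta_1\|^2}{2s}+\frac s2\sum_t\|\nabla g_t(\theta_t)\|^2.\tag{A1}$$

**Classifier.** Fix $x,q,\xi$. Rescaling $w$ does not change $h$, so we may take $w=p_\xi/q$. Then

$$\log\frac{h_0^*}{h_0}=\log\frac{p(y_0)}{p_\xi(y_0)}+\log\frac{\sum_iw_i}{S}.$$

Eq. 3 gives $\mathbb E[\sum_iw_i/S]\le1$. It also gives $\mathbb E\sqrt{h_0/h_0^*}=\mathbb E\sqrt{1-\delta}$. Using Jensen's inequality for the first bound below and $\sqrt{1-\delta}\le1-\delta/2$ for the second, we find

$$\mathbb E\log\frac{h_0^*}{h_0}\le\mathrm{KL}(p\|p_\xi),\qquad\mathbb E\sqrt{\frac{h_0}{h_0^*}}\le1-\frac D2.\tag{A2}$$

In the gradient variant, let $\pi_t$ be the point mass at $\xi_t$. Both variants then satisfy

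$$\sum_t-2\log\mathbb E_{\xi\sim\pi_t}\sqrt{\frac{h_{t,0}(\xi)}{h^*_{t,0}}}\;\le\;R_{\rm cl}+\sum_t\log\frac{h^*_{t,0}}{h_{t,0}(\xi^\circ)}.\tag{A3}$$

For the Bayesian variant, this follows from the telescoping identity

$$\prod_t\mathbb E_{\xi\sim\pi_t}\sqrt{h_{t,0}(\xi)}=\frac1{|\mathcal F|}\sum_\xi\prod_t\sqrt{h_{t,0}(\xi)}$$

by keeping only the term $\xi^\circ$. For the gradient variant, it follows from Eq. A1, since $-\log h_0$ is convex in $\Theta$ with gradient norm at most $\sqrt2$.

Now apply $-\log u\ge1-u$ on the left of Eq. A3, take expectations, and use Eq. A2 conditionally on the past and on $x_t$. This yields $T\bar D\le R_{\rm cl}+T\,\mathbb E_x\mathrm{KL}(p\|p_{\xi^\circ})$.

**Sampler.** Both variants satisfy

$$\sum_t\omega_t\Big(\log\frac{q^\circ(y_t|x_t)}{q_t(y_t|x_t)}-1\Big)\le R_{\rm aux}.$$

For the Bayesian variant, this follows by telescoping over the steps with $\omega_t=1$. For the gradient variant, apply Eq. A1 with $s=2/L$ to $-\omega_t\log q(y_t|x_t)$. This function is convex in $V$, and its squared gradient norm is at most $L\omega_t$. The bound on $\bar A$ follows by taking expectations and using

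$$\log\frac p{\kappa q_t}\le\log\frac{q^\circ}{q_t}+\Big[\log\frac p{\kappa q^\circ}\Big]_+.\qquad∎$$

**Lemma 3.** *Fix $x,q,\xi$, and define $\hat p$ as in Eq. 2 with any $B\ge4m$. Then*

$$1-\sum_y\sqrt{p(y)\hat p(y)}\le\frac{8B}mD+2\,p(\rho>B/2).$$

*Proof.* Scale $w=c\,e^\xi/q$ so that $\hat p=q\bar w$, where $\bar w=\min\{w,B\}$. Let $a=\sqrt{p/\hat p}$, and let $\hat{\mathbb E}$ denote expectation over independent $y_0,y_1\sim\hat p$. Since $\hat{\mathbb E}a_0^2=1$, the left-hand side of the claim is at most

$$M:=1-(\hat{\mathbb E}a_0)^2=\hat{\mathbb E}(a_0-a_1)_+^2.$$

We bound the contributions to $M$ of three events that together cover all cases.

**Small $a_0$.** Fix $a_1\le1/\sqrt2$. Since $a_0\le a_1+(a_0-a_1)_+$, Minkowski's inequality gives $(1-a_1)^2\le\hat{\mathbb E}_{y_0}(a_0-a_1)_+^2$. For $a_0\le1/\sqrt2$, we have $(a_0-a_1)_+^2\le\frac12(1-a_1)^2$, and larger values of $a_1$ contribute nothing. The event $a_0\le1/\sqrt2$ therefore contributes at most $M/2$.

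**Large $a_0$ at a Clipped Label.** If $a_0>1/\sqrt2$ and $w_0>B$, then $\rho_0>B/2$. Since $(a_0-a_1)_+^2\le a_0^2$, this event contributes at most $p(\rho>B/2)$.

**Unclipped Labels.** Let $\Sigma=w_2+\dots+w_m$. Lagrange's identity and Eq. 4 give

$$D=m\,\mathbb E_q\frac{\big(\sqrt{\rho_0w_1}-\sqrt{\rho_1w_0}\big)_+^2}{w_0+w_1+\Sigma}.$$

The integrand is nondecreasing in $w_1$, so replacing $w_1$ by $\bar w_1$ gives a lower bound. The event $\Sigma\ge B$ implies $\sum_{i\ge2}\bar w_i\ge B$, and hence has probability at most $(m-1)/B\le1/4$. On $\{w_0\le B,\ \Sigma<B\}$, the denominator is at most $3B$ and the numerator equals $\bar w_0\bar w_1(a_0-a_1)_+^2$. Thus

$$D\ge\frac m{4B}\,\hat{\mathbb E}\big[(a_0-a_1)_+^2\,\mathbf 1\{w_0\le B\}\big].$$

Altogether, $M\le M/2+p(\rho>B/2)+4BD/m$, which proves the claim. ∎

### A.2 The Upper Bound for Likelihood-Only Training

Set $B=\max\{4m,\,32\kappa,\,\sqrt{(\kappa-1)m/r}\}$ and $\beta=16\kappa/B\le1/2$. Train the classifier as in the Bayesian variant. Starting from uniform weights, update the sampler at every step by

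$$\lambda_{t+1}(q)=\lambda_t(q)\Big(1-\beta+\beta\,\frac{q(y_t|x_t)}{q_t(y_t|x_t)}\Big).$$

The weights remain normalized. Let $\psi(u)=\log(1-\beta+\beta u)$ and $u_t=p(y_t|x_t)/(\kappa q_t(y_t|x_t))$. Since $q^\circ\ge p/\kappa$ and $\lambda_{T+1}(q^\circ)\le1$, we have $\sum_t\psi(u_t)\le d$.

Concavity gives $\psi(u)\ge\beta\log u\ge-\beta(1/u-1)$. We also have $\psi(u)\ge\log(1-\beta)\ge-2\beta$, and $\psi(u)>2$ for $u>8/\beta$. Hence

$$\mathbf 1\{u>8/\beta\}\le\psi(u)+\beta\min\{1/u-1,\;2\}.$$

Now $\mathbb E[1/u_t]\le\kappa$ and $\min\{\kappa-1,2\}\le3(\kappa-1)/\kappa$. Averaging over $t$ shows that the mean of $p(\rho>B/2)$ is at most $r+48(\kappa-1)/B$. Lemma 2 gives $\bar D\le2r$, so Lemma 3 yields

$$\mathbb E\mathcal R\le\frac{16Br}m+2r+\frac{96(\kappa-1)}B=O\Big(r+\frac{(\kappa-1)r}m+\sqrt{\frac{(\kappa-1)r}m}\Big).$$

The middle term can be dropped because $\mathcal R\le1$. This proves part 2 of Theorem 2. ∎

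### A.3 The Lower Bounds

We construct rare inputs that can only be learned from negative samples in one block of labels, and we hide which block this is.

**Models.** The labels consist of a dummy label and $J\ge3$ blocks of $4m$ labels each. Let $\gamma=3/\kappa$. The distribution $\nu_j$ puts mass $1-2\gamma$ on the dummy label, spreads mass $\gamma$ uniformly over all blocks, and spreads another $\gamma$ uniformly over block $j$.

An input is a triple $x=(g,s^0,s^1)$ of a group $g\in\{1,\dots,n\}$ and two score vectors. For $\sigma\in\{0,1\}^n$ and $\mathbf j\in\{1,\dots,J\}^n$, define

$$\xi_\sigma(x)=s^{\sigma_g},\qquad q_{\mathbf j}(\cdot|x)=\nu_{j_g}.$$

Let $\mathcal F$ contain all $\xi_\sigma$, and let $\mathcal Q$ contain all $q_{\mathbf j}$.

**Data.** Given $(\sigma,\mathbf j)$ and $\Lambda>0$, draw $g$ uniformly, and draw offsets $o_0,o_1$ independently and uniformly from $[0,\Lambda]$.

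- With probability $1-\mu$, the input is *ordinary*. Independently in each block, a uniformly random half of the labels is *live*. Live labels have scores $s^i=o_i$.
- With probability $\mu$, the input is *special*. Only a uniformly random half of block $j_g$ is live, and it is split at random into sets $Y_0,Y_1$ of size $m$. A live label $y$ has scores $s^i_y=o_i+\mathbf 1\{y\in Y_i\}\log3$.

All other labels are *dead* and have both scores equal to $-\Lambda$. The label is drawn from $p_{\xi_\sigma}(\cdot|x)$.

A live label has probability at most $1/(2mJ)$ on ordinary inputs, and at most $3/(4m)$ on special inputs. A dead label has probability at most $e^{-\Lambda}$. Thus $q_{\mathbf j}$ $\kappa$-covers $p$ for large $\Lambda$.

We draw $(\sigma,\mathbf j)$ uniformly and bound the average error from below, so we may assume that the method is deterministic. We reveal $g$ to the method. Below, $o(1)$ refers to $\Lambda\to\infty$ with the method and all other parameters fixed.

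**Reduction to Hits.** A *hit in group $g$* is a step with a special input of group $g$ and a negative sample in block $j_g$. Fix $g$, and define an idealized training run by changing the observations from group $g$ as follows.

- On an ordinary input, the positive label is uniform on the live labels.
- On a special input without a hit, the positive label is uniform on block $j_g$ and has scores $(o_0,o_1)$. All negative samples are dead.
- At a hit, the method is shown a fresh ordinary observation from group $g$.

This run does not depend on $\sigma_g$. In the real run, a positive label is dead with probability $o(1)$, and shifting an offset by $\log3$ changes its law by $o(1)$ in total variation. For either value of $\sigma_g$, the two runs can therefore be coupled to agree until the first hit, except with probability $o(1)$.

The law of the input does not depend on $\sigma$. On a special input of group $g$, the label distributions for $\sigma_g=0$ and $\sigma_g=1$ have squared Hellinger distance $1-\sqrt3/2+o(1)>1/8$. By the triangle inequality, any prediction has average error at least $1/32$ against the two. Summing over groups, the average error of the method is at least

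$$\frac\mu{32}\cdot\frac1n\sum_g\mathbb P(\text{no hit in group }g)-o(1).\tag{A4}$$

The probabilities may be computed in either the real or the idealized runs.

**Proof of Part 3.** Fix $g$ and the parameters of all other groups, and write $j=j_g$. Let $P_j$ be the law of the observations in the idealized run. Let $Q$ be their law when all inputs of group $g$ are ordinary. Then $Q$ does not depend on $j$.

Condition on the past and on the next input being in group $g$. Let $O$ be the law of an ordinary observation, and let $N$ be the sub-probability law of a special observation without a hit. The next observation has law $O$ under $Q$. Under $P_j$, it has law $O+\mu(N-|N|\,O)$, where $|N|$ is the total mass of $N$.

Let $G$ be the number of negative samples other than the dummy label. Under $O$, a given positive label in block $j$ is $J$ times less likely than on a special input. Moreover, each distinct negative label in another block is dead with conditional probability at least $(2m-m)/(4m-m)=1/3$. Hence $dN/dO\le J\,3^G$.

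For every mixture, $G$ is binomial with parameters $m$ and $2\gamma$. The $\chi^2$-divergence of the step is therefore at most

$$\mu^2\int\frac{dN}{dO}\,dN\le\mu^2J(1+4\gamma)^m\le\mu^2Je^{12m/\kappa}.$$

Since KL is at most $\chi^2$ and group $g$ occurs with probability $1/n$, the chain rule gives

$$\mathrm{KL}(P_j\|Q)\le\frac Tn\,\mu^2Je^{12m/\kappa}.\tag{A5}$$

Let $q_t[j]$ be the mass that $q_t$ gives to block $j$ in group $g$. Given the past, a hit at step $t$ has probability at most $\mu m\,q_t[j]/n$. Let $I_j$ be the sum of these bounds over $t$. On every run,

$$\frac1J\sum_jI_j=\frac{6\mu mT}{\kappa nJ}.\tag{A6}$$

Now choose $\mu=64r^{3/4}$, $J=\lceil r^{-1/3}\rceil$ and $n=\lfloor d/\log J\rfloor$. Since $d\ge\log(3mT)\ge\log J$, we have $n\ge1$ and $T/n\le2r^{-1}\log J$. Both classes have log-cardinality at most $d$.

For $m\le\kappa\log(1/r)/100$, the right-hand side of Eq. A5 is $O(r^{1/6-0.12}\log(1/r))$, and that of Eq. A6 is $O(r^{1/12}\log^2(1/r))$. If $r_0$ is small enough, they are at most $1/32$ and $1/64$, respectively, and also $\mu\le1$ and $J\ge3$.

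By Markov's inequality, $Q(I_j>1/8)\le1/8$ on average over $j$. By Pinsker's inequality, $P_j(I_j>1/8)\le1/4$ on average over $j$. The expected number of hits during the steps at which the running sum defining $I_j$ is at most $1/8$ is itself at most $1/8$. A hit thus occurs with probability at most $3/8$. For large $\Lambda$, Eq. A4 exceeds $\mu/64=r^{3/4}$. ∎

**Proof of Part 4.** We modify the construction in three ways. We keep only the constant vectors $\mathbf j=(j,\dots,j)$, so that $|\mathcal Q|=J$. We make block $j$ entirely dead on ordinary inputs. Finally, we set $\mu=1/J$. Coverage still holds, since $1/(2m(J-1))\le3/(4mJ)$ for $J\ge3$. The derivation of Eq. A4 is unchanged.

The likelihood vector of a positive sample is determined by its group and its block. Up to $o(1)$ in total variation, this pair is now uniform, whatever the value of $j$. Averaged over $j$, the mixture chosen by a likelihood-only method therefore gives block $j$ expected mass $2\gamma/J+o(1)$ at every step. The expected number of hits in group $g$ is at most

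$$T\cdot\frac1{nJ}\cdot m\cdot\frac{2\gamma}J+o(1)=\frac{6mT}{\kappa nJ^2}+o(1).$$

Choose $n=\lfloor d\rfloor$ and $J=\max\{3,\lceil\sqrt{12mT/(\kappa n)}\rceil\}$. Then $J\le3mT$, so both classes have log-cardinality at most $d$. The probability of a hit is at most $1/2+o(1)$. Eq. A4 is thus at least $1/(64J)-o(1)$, which exceeds $c_2\min\{1,\sqrt{\kappa r/m}\}$ for a suitable absolute constant $c_2$ and large $\Lambda$. ∎
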